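# Proving the Convergence of Data Augmentation SGD for Robust Contextual Decision Making in an Elementary Way

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the data augmentation based stochastic gradient descent (DA-SGD) algorithm of Li, Liu and Zhang (2024) for Wasserstein distributionally robust contextual optimization. Their main theorem bounds the average squared gradient over $T$ iterations by an explicit $O(1/\sqrt T)$ quantity. We give a short proof with the same stepsize, inner accuracy and constants. It has two steps: a) the current worst-case sample stays optimal up to second order when the parameters move; b) the progress of an iteration is controlled by a single square. The proof uses neither Danskin's theorem nor any continuity of the worst-case sample or of the robust gradient. We also make explicit a lower bound on $T$ that the original proof uses tacitly, and we show that the theorem is false if it is omitted.

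**Key words:** Contextual Optimization; Distributionally Robust Optimization; Stochastic Gradient Descent; Quadratic Growth

## 1. Introduction

In contextual optimization, a decision maker observes covariates $X$ and acts before an uncertain parameter $Y$ is revealed. A standard example is ordering inventory from features that predict demand (Ban and Rudin 2019). Given a cost $c$ and a policy $f(\theta;\cdot)$, the Wasserstein distributionally robust optimization (DRO) model is

$$\inf_{\theta}\ \sup_{P:\,W_d(P,Q)\le\rho}\ \mathbb E_P[c(f(\theta;X);Y)],\tag{1}$$

where $Q$ is a nominal distribution, $W_d$ is the Wasserstein distance with transport cost $d$, and $\rho>0$ is a radius. Li et al. (2024) proposed DA-SGD for the dual of (1). Their main result, Theorem 1 (Algorithm Convergence), gives its rate of convergence to stationarity for an arbitrary $Q$.

Such a result faces two difficulties. The first is that the worst-case sample moves with the parameters. Existing proofs bound this movement and then transfer the bound to the gradient of the robust objective. The second is that the worst-case sample is computed only approximately, so the stochastic gradient has an error that may be correlated with the sampling noise.

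We avoid the first difficulty by keeping the old worst-case sample and bounding the value lost by doing so. We settle the second before taking any expectation. The contributions are the following.

- One inequality between function values yields the differentiability of the robust objective, the unbiasedness of the exact sample gradient, and the descent bound. It uses strong concavity at the current parameter only.
- A single square then gives the convergence theorem with its original constants. Nothing beyond elementary calculus and conditional expectation is used.
- The original proof needs the stepsize to be at most $1/L$, although the original statement omits this. We cover that entire range and give a counterexample to the unrestricted statement.

Section 2 discusses earlier work. Section 3 recalls the model and the algorithm, and Section 4 states the results. Section 5 compares the proofs, and Section 6 concludes. Lemma 1 and Theorem 1 are proved in the Appendix.

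## 2. Literature Review

The related work falls into three groups: gradient methods for Wasserstein DRO, inexact SGD, and the stability of optimal values.

Sinha et al. (2018) analyzed adversarial SGD with a fixed dual multiplier. Their Lemma 1 establishes Lipschitz continuity of the maximizer and of the robust gradient. Their Theorem 2 derives the rate and states the lower bound on $T$ explicitly. Li et al. (2024) extended this argument to a multiplier that is updated together with the policy. Lin et al. (2020, Lemma 4.3) proved the corresponding smoothness lemma for general nonconvex-strongly-concave problems. These two lemmas remain the standard references; see Zhang et al. (2026, Lemma A.1). Nouiehed et al. (2019) and Lu and Wang (2025) relaxed strong concavity, again by establishing continuity of the gradient of the maximal function.

For a smooth objective, the summation argument for nonconvex SGD is that of Ghadimi and Lan (2013). Ajalloeian and Stich (2020) gave a compact version for biased gradients. The shortest earlier route to the theorem that we know of combines their descent lemma with one of the smoothness lemmas above.

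Playing quadratic growth against a Lipschitz perturbation is a classical device of sensitivity analysis (Bonnans and Shapiro 2000, Section 4.4). The resulting bound on the loss from reusing an old optimizer is also familiar in online learning (McMahan 2017, Lemma 7). Devolder et al. (2014) described first-order oracles, including those for convex max-type functions, by two-sided inequalities between values. We borrow these ideas and prove the forms that we need.

Our proof differs from the earlier analyses of adversarial SGD in two respects. Firstly, the comparison of values replaces the whole smoothness analysis. Secondly, the inner error is removed pointwise, so the gradient actually used is never decomposed into bias and noise. The algorithm and the bound belong to Li et al. (2024), building on Sinha et al. (2018).

## 3. DA-SGD Framework

Section 3.1 introduces the dual objective, and Section 3.2 describes the iteration.

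### 3.1. Preliminary on the Dual Formulation

Write $\xi=(x,y)$ for a sample, and put $\ell(\theta;\xi)=c(f(\theta;x);y)$ for $\theta\in\mathbb R^n$. All norms are Euclidean.

**Assumption 1.** The sample space $\Xi$ is compact.

As in Li et al. (2024), moving $y$ has infinite transport cost. A sample $\xi$ can therefore be moved only within $\Xi(\xi)=\{\xi'\in\Xi:y'=y\}$, at cost $d(\xi,\xi')=\|\xi-\xi'\|$. For $w=(\theta,\gamma)\in\mathbb R^{n+1}$, define

$$h(w;\xi,\xi')=\ell(\theta;\xi')+\gamma\big(\rho-d(\xi,\xi')\big),\tag{2}$$

$$h^\star(w;\xi)=\sup_{\xi'\in\Xi(\xi)}h(w;\xi,\xi'),\qquad H(w)=\mathbb E_Q[h^\star(w;\xi)].\tag{3}$$

The dual of (1) minimizes $H$ over $\theta$ and $\gamma\ge0$ (Gao and Kleywegt 2023). This fact motivates the algorithm but is not used in the proofs.

### 3.2. The Data Augmentation Algorithm

**Algorithm 1 (DA-SGD).** Start from $w_0$. For $t=0,\dots,T-1$:

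1. Draw $\xi_t$ from $Q$, independently of the past.
2. Find $\hat\xi_t\in\Xi(\xi_t)$ with $h(w_t;\xi_t,\hat\xi_t)\ge h^\star(w_t;\xi_t)-\varepsilon$.
3. Update

$$\theta_{t+1}=\theta_t-\alpha\nabla_\theta\ell(\theta_t;\hat\xi_t),\qquad \gamma_{t+1}=\gamma_t-\beta\big(\rho-d(\xi_t,\hat\xi_t)\big).\tag{4}$$

Li et al. (2024) implement Step 2 by gradient ascent, and their theorem takes its output to be an $\varepsilon$-maximizer. We allow any measurable rule with this accuracy. We treat $w_0$ as fixed, since a random start is covered by conditioning on it.

## 4. Performance Guarantee

Section 4.1 states the key inequality and the convergence theorem. Section 4.2 explains why short horizons must be excluded.

### 4.1. Convergence of the Algorithm

Let $\mathcal W\subseteq\mathbb R^{n+1}$ be any set that contains $w_0,\dots,w_T$ almost surely. Li et al. (2024) impose the following assumptions for all parameters, which is the case $\mathcal W=\mathbb R^{n+1}$. They also require $\nabla_\xi\ell$ to be $L_{\xi\xi}$-Lipschitz in $\xi$, which we do not need.

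**Assumption 2.** The function $\ell$ is continuously differentiable, and

$$\begin{aligned}
\|\nabla_\theta\ell(\theta;\xi)-\nabla_\theta\ell(\theta';\xi)\|&\le L_{\theta\theta}\|\theta-\theta'\|,\\
\|\nabla_\theta\ell(\theta;\xi)-\nabla_\theta\ell(\theta;\xi')\|&\le L_{\theta\xi}\|\xi-\xi'\|,\\
\|\nabla_\xi\ell(\theta;\xi)-\nabla_\xi\ell(\theta';\xi)\|&\le L_{\xi\theta}\|\theta-\theta'\|.
\end{aligned}\tag{5}$$

**Assumption 3.** For $w\in\mathcal W$ and $\xi$ in the support of $Q$, the function $h(w;\xi,\cdot)$ is $\mu_h$-strongly concave on the convex set $\Xi(\xi)$, where $\mu_h>0$.

The inner problem then has a unique maximizer $\xi^\star$, and

$$h(w;\xi,\xi')\le h^\star(w;\xi)-\frac{\mu_h}{2}\|\xi'-\xi^\star\|^2\qquad\text{for all }\xi'\in\Xi(\xi).\tag{6}$$

Indeed, strong concavity at $(1-\tau)\xi^\star+\tau\xi'$ gives $h^\star\ge(1-\tau)h^\star+\tau h(w;\xi,\xi')+\frac{\mu_h}{2}\tau(1-\tau)\|\xi'-\xi^\star\|^2$. Subtract $(1-\tau)h^\star$, divide by $\tau$, and let $\tau\downarrow0$.

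We keep the constants of Li et al. (2024):

$$\begin{gathered}
L_1=\frac{L_{\xi\gamma}}{\mu_h},\quad L_2=\frac{L_{\xi\theta}}{\mu_h},\quad L_3=\frac{L_{\theta\xi}L_{\xi\gamma}}{\mu_h},\quad L_4=L_{\theta\theta}+\frac{L_{\theta\xi}L_{\xi\theta}}{\mu_h},\\
L^2=\max\{L_1^2+L_3^2,\ L_2^2+L_4^2\}+L_1L_2+L_3L_4 .
\end{gathered}\tag{7}$$

They define $L_{\xi\gamma}$ as a Lipschitz constant of $\nabla_{\xi'}h$ in $\gamma$. The gradient of the Euclidean norm is a unit vector wherever it exists, so we let $L_{\xi\gamma}$ be any number at least $1$.

**Lemma 1 (Reusing the Worst-case Sample).** *Suppose Assumptions 1–3 hold. Let $w\in\mathcal W$, let $\xi$ be in the support of $Q$, and put $g^\star=\nabla_wh(w;\xi,\xi^\star)$. Then for every $u\in\mathbb R^{n+1}$,*

$$\big|h^\star(w+u;\xi)-h^\star(w;\xi)-\langle g^\star,u\rangle\big|\le\frac L2\|u\|^2.\tag{8}$$

*Consequently, the gradients $\nabla h^\star(w;\xi)=g^\star$ and $\nabla H(w)=\mathbb E_Q[g^\star]$ exist, and*

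$$H(w+u)\le H(w)+\langle\nabla H(w),u\rangle+\frac L2\|u\|^2.\tag{9}$$

The last assumption controls the sampling noise and the initial gap.

**Assumption 4.** There are constants $\sigma,\Lambda>0$ such that, for all $w\in\mathcal W$,

$$\mathbb E_Q\|\nabla h^\star(w;\xi)-\nabla H(w)\|^2\le\sigma^2,\qquad H(w_0)-H(w)\le\Lambda .$$

The two separate variance bounds of Li et al. (2024) imply the first inequality with $\sigma^2=\sigma_\theta^2+\sigma_\gamma^2$.

**Theorem 1 (Algorithm Convergence).** *Suppose Assumptions 1–4 hold and $T\ge L\Lambda/\sigma^2$. Run Algorithm 1 with*

$$\alpha=\beta=\sqrt{\frac{\Lambda}{L\sigma^2T}},\qquad\varepsilon=\frac{\mu_h}{(L_{\theta\xi}^2+1)\sqrt T}.$$

*Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla_\theta H(w_t)\|^2+|\nabla_\gamma H(w_t)|^2\big]\le\frac{4\sqrt{L\sigma^2\Lambda}+2}{\sqrt T}+\frac2T\sqrt{\frac{L\Lambda}{\sigma^2}}.\tag{10}$$

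Inequality (10) is exactly the bound in Theorem 1 of Li et al. (2024). The proof also shows that the factor $4$ can be replaced by $3+L\alpha$.

### 4.2. Special Case: Short Horizons

The condition $T\ge L\Lambda/\sigma^2$ is equivalent to $L\alpha\le1$. Li et al. (2024) do not state it, but their proof uses it when the inequality $-\langle a,b\rangle\le\frac12(\|a\|^2+\|b\|^2)$ is multiplied by $\alpha(1-L\alpha)$. Theorem 1 thus covers every horizon that their argument covers. Without any such condition, (10) can fail for each $T$.

**Example 1.** Let $\Xi=[0,1]\times\{0\}$, let $Q$ be the point mass at $(0,0)$, and let $\rho=1/2$. Take $c(z;y)=z$ and $f(\theta;x)=\theta^2/2+x-x^2/2$. Then

$$h=\frac{\theta^2}{2}+x'-\frac{x'^2}{2}+\gamma\Big(\frac12-x'\Big).$$

Assumptions 1–3 hold on $\mathcal W=\mathbb R^2$ with $L_{\theta\theta}=L_{\xi\xi}=L_{\xi\gamma}=\mu_h=1$ and $L_{\theta\xi}=L_{\xi\theta}=0$, so $L=1$. Choosing $x'=1/2$ shows that $H\ge\theta^2/2+3/8$, with equality when $\gamma=1/2$.

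Given $T$, start from $w_0=(\sqrt{32T},1/2)$. Assumption 4 holds with $\sigma=1$ and $\Lambda=16T$. The right side of (10) equals $16+10/\sqrt T\le26$, whereas the term $t=0$ alone contributes $32$ to the left side.

## 5. Comparison with Existing Proofs

Table 1 compares our proof with the route of Section 2, which consists of a smoothness lemma followed by an analysis of biased SGD.

**Table 1. Steps in the convergence proof**

| Step | Earlier route | This paper |
|---|---|---|
| Lipschitz continuity of $w\mapsto\xi^\star$ | Optimality conditions at two parameters | Not needed |
| Gradient formula for $h^\star$ | Danskin's theorem, or assumed differentiability | Immediate from (8) |
| Exchange of gradient and expectation | Separate step | Expectation of (8) |
| Lipschitz continuity of $\nabla H$ | Deduced from the three steps above | Not needed |
| Inexact gradient step | Expansion of cross terms, or a bias and noise lemma | One square, (13) |

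The shorter proof also requires less. It uses strong concavity at $w$ only, and not at $w+u$ or on the segment between them. Moreover, it never differentiates $d$. The earlier optimality conditions involve $\nabla_{\xi'}h$ at the maximizer. For $\gamma>0$, this gradient does not exist at an interior sample that the adversary leaves unchanged, so those proofs need an additional subgradient argument there.

## 6. Conclusions

The convergence theorem for DA-SGD follows from two elementary estimates. Reusing the worst-case sample loses only a second-order amount, and the progress of an inexact step is bounded by a single square. This recovers the bound of Li et al. (2024) under weaker regularity assumptions. Their last-iterate, finite-sample and regret statements are separate claims, which we neither use nor reprove.

Two directions are left for future work. Firstly, Example 1 shows that some restriction on $L\alpha$ is necessary, but we have not determined the largest range on which (10) holds. Secondly, the update (4) does not keep $\gamma$ nonnegative, and Assumption 3 can fail when $\gamma<0$. An equally short analysis of the projected algorithm would therefore be useful.

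## Appendix A: Proof of Section 4.1

All expectations below exist. By compactness of $\Xi$ and induction in (4), the iterates $w_0,\dots,w_T$ stay in a deterministic bounded set, on which $h$ and $\nabla_wh$ are bounded. For a closed set $F$, the supremum of $h$ over $\Xi(\xi)\cap F$ is upper semicontinuous in $(w,\xi)$, and it equals $h^\star$ exactly when $\xi^\star\in F$. Hence $h^\star$ and $\xi^\star$ are measurable.

### A.1. Proof of Lemma 1

Write $u=(u_\theta,u_\gamma)$, $p=\|u_\theta\|$ and $q=|u_\gamma|$. Moving from $w$ to $w+u$ changes $h$ at $\xi'$ by

$$\Delta(\xi')=\ell(\theta+u_\theta;\xi')-\ell(\theta;\xi')+u_\gamma\big(\rho-d(\xi,\xi')\big).$$

Let $r=\|\xi'-\xi^\star\|$, and consider the sum of the four $\ell$-terms in $\Delta(\xi')-\Delta(\xi^\star)$. By (5), the mean value theorem for $\ell(\cdot;\xi')-\ell(\cdot;\xi^\star)$ bounds this sum by $L_{\theta\xi}pr$. The mean value theorem for $\ell(\theta+u_\theta;\cdot)-\ell(\theta;\cdot)$ bounds it by $L_{\xi\theta}pr$. With the triangle inequality for $d$, we obtain

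$$\Delta(\xi')\le\Delta(\xi^\star)+kr,\qquad k=\min\{L_{\theta\xi},L_{\xi\theta}\}\,p+q .$$

Add this to (6), use $kr-\mu_hr^2/2\le k^2/(2\mu_h)$, and maximize over $\xi'$. The result is the upper bound in

$$0\le h^\star(w+u;\xi)-h^\star(w;\xi)-\Delta(\xi^\star)\le\frac{k^2}{2\mu_h}.\tag{11}$$

The lower bound holds because $\xi^\star$ is still feasible at $w+u$.

Since $h$ is affine in $\gamma$, Taylor's formula for $\ell(\cdot;\xi^\star)$ gives $|\Delta(\xi^\star)-\langle g^\star,u\rangle|\le L_{\theta\theta}p^2/2$. By (11) and $k^2\le(L_{\theta\xi}p+q)(L_{\xi\theta}p+L_{\xi\gamma}q)$, twice the left side of (8) is therefore at most

$$L_{\theta\theta}p^2+\frac{k^2}{\mu_h}\le p(L_4p+L_3q)+q(L_2p+L_1q)\le L\|u\|^2 .$$

The last step is Cauchy–Schwarz, because (7) and $2pq\le p^2+q^2$ give $(L_4p+L_3q)^2+(L_2p+L_1q)^2\le L^2\|u\|^2$. This proves (8).

Taking $\mathbb E_Q$ gives (8) with $H$ and $\mathbb E_Q[g^\star]$ in place of $h^\star$ and $g^\star$. Both gradient formulas now follow from the definition of the derivative, and (9) follows with them. ∎

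### A.2. Proof of Theorem 1

Put $s=L\alpha$, and let $\mathbb E_t$ denote expectation given the history before $\xi_t$ is drawn. Write

$$G=\nabla H(w_t),\qquad g^\star=\nabla_wh(w_t;\xi_t,\xi_t^\star),\qquad g=\nabla_wh(w_t;\xi_t,\hat\xi_t),$$

where $\xi_t^\star$ is the exact maximizer. Then $w_{t+1}=w_t-\alpha g$. By (5), the triangle inequality for $d$, and (6),

$$\|g^\star-g\|^2\le(L_{\theta\xi}^2+1)\|\xi_t^\star-\hat\xi_t\|^2\le\frac{2(L_{\theta\xi}^2+1)\varepsilon}{\mu_h}=:\delta^2.\tag{12}$$

For any vectors $a$ and $b$ we have $\|a+sb\|^2\le(1+s)(\|a\|^2+s\|b\|^2)$, since the two sides differ by $s\|a-b\|^2$. Complete the square in (9) with $u=-\alpha g$, and take $a=G-sg^\star$ and $b=g^\star-g$:

$$2L\big[H(w_{t+1})-H(w_t)\big]+\|G\|^2\le\|G-sg\|^2\le(1+s)\big(\|G-sg^\star\|^2+s\delta^2\big).\tag{13}$$

Lemma 1 gives $\mathbb E_t[g^\star]=G$, so Assumption 4 yields

$$\mathbb E_t\|G-sg^\star\|^2\le(1-s)^2\|G\|^2+s^2\sigma^2 .$$

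Take expectations in (13), sum over $t$, and divide by $sT$. Using $1-(1+s)(1-s)^2=s(1+s-s^2)$ and $H(w_0)-H(w_T)\le\Lambda$, we get

$$\frac{1+s-s^2}{T}\sum_{t=0}^{T-1}\mathbb E\|\nabla H(w_t)\|^2\le\frac{2\Lambda}{\alpha T}+(1+s)(s\sigma^2+\delta^2).\tag{14}$$

For the parameters of the theorem,

$$s=\sqrt{\frac{L\Lambda}{\sigma^2T}}\le1,\qquad\frac{\Lambda}{\alpha T}=s\sigma^2=\sqrt{\frac{L\sigma^2\Lambda}{T}},\qquad\delta^2=\frac2{\sqrt T}.$$

Thus $1+s-s^2\ge1$, and the right side of (14) equals

$$(3+s)\sqrt{\frac{L\sigma^2\Lambda}{T}}+\frac{2}{\sqrt T}+\frac2T\sqrt{\frac{L\Lambda}{\sigma^2}}.$$

Since $3+s\le4$, this proves (10). ∎
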